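# WHEN THE UNKNOWN LINE CANCELS: A SHORT PROOF OF THE SHARP LOCAL RESPONSE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short window of gradient descent is almost straight, but predicting it with $O(\eta^2)$ normalized error takes two directions. A recent paper makes this precise by characterizing all adequate subspaces and determining the leading error of the best line through the anchor. We give a shorter proof of both statements, with the same hypotheses, constants and remainders. Viewed as rank-one projectors, the future directions are equally spaced on a straight segment, up to $O(\eta^2)$. A signed sum of residuals cancels the competing line, so one triangle inequality gives the sharp constant without locating or parametrizing a minimizer. A one-line identity handles the projected dynamics. The same segment, extended into the past, yields the historical energy law as a variance, without perturbation theory for singular vectors.

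## 1 INTRODUCTION

Low-dimensional summaries of a training run are used for subspace optimization and for extrapolating checkpoints (Li et al., 2023; Wei et al., 2026). Anonymous (2026) determined what such a summary must contain to forecast $H$ steps of gradient descent with $O(\eta^2)$ normalized error, where $\eta$ is the step size. Their main result has two parts. Theorem 1 gives the exact rates at which a subspace must capture the gradient and its Hessian image. Theorem 2 shows that the best line has leading error $\lfloor H^2/4\rfloor\beta_0\eta/(2H)$, where $\beta_0$ is the transverse curvature, and that a plane suffices.

The difficult step is the lower bound, because the competing line may depend arbitrarily on $\eta$ and on the future. The original proof confines a minimizer near the gradient, introduces a rescaled chart, expands the objective uniformly in that chart, and reduces a vector optimization problem to a scalar one. This raises a question: *can the sharp bound be proved without knowing anything about the competing line?*

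It can. The relative distance from a vector to a line is a Euclidean distance between two projection matrices. In that representation, the competitor enters every residual as the same additive term. Adding the late residuals and subtracting the early ones removes it, and the remaining terms are parallel to first order. The matrix representation is classical (Conway et al., 1996), and Anonymous (2026, Appendix C.2) already pair early with late horizons to bound their experimental errors. Our contribution is to combine these ideas into a proof of the theorem.

The argument provides:

- **The sharp constant from one inequality.** A single chain gives both the lower bound and a line that attains it, for every $H\ge2$.
- **The capture criterion from one expansion.** Only the true trajectory is expanded. The projected recurrence is compared directly with orthogonal projection.
- **The historical results from the same formula.** Past updates continue the same arithmetic progression, whose variance is the leading tail energy.

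## 2 Setting and Accuracy Target

Let $L$ be $C^{2,1}$ near $\theta_0\in\mathbb R^d$, and let $\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)$. Fix integers $P,H\ge2$ and let $\eta\to0^+$. At the anchor $a=\theta_P$, write

$$g=\nabla L(a),\quad G=\|g\|,\quad q=-g/G,\quad A=\nabla^2L(a),\quad r=(I-qq^\top)Aq,\quad \beta=\|r\|.\tag{1}$$

A subscript $0$ marks the same quantities at $\theta_0$. As in Anonymous (2026), the only further assumptions are $g_0\ne0$ and $\beta_0>0$. The true displacements are $\Delta_h=\theta_{P+h}-a$.

**Projected response.** An orthogonal projector $\Pi$, held constant over the window, defines the matched response

$$y_0=0,\qquad y_{h+1}=y_h-\eta\,\Pi(g+Ay_h).\tag{2}$$

This is the source's reduced recurrence in ambient coordinates, with $\Pi=QQ^\top$ and $y_h=Qc_h$. We keep its names: LocalFull uses $\Pi=I$, K1 projects onto $\operatorname{span}\{q\}$, and K2 projects onto $\operatorname{span}\{q,Aq\}$.

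**Two errors.** Displacement sequences are compared by

$$D_0(x,x')=\frac1H\sum_{h=1}^H\frac{\|x_h-x'_h\|}{\|\Delta_h\|},\tag{3}$$

which satisfies the triangle inequality. A projector has a response error and a representation error,

$$E(\Pi)=D_0(\Delta,y),\qquad J(\Pi)=D_0(\Delta,\Pi\Delta).\tag{4}$$

The point of $\operatorname{range}\Pi$ nearest to $\Delta_h$ is $\Pi\Delta_h$. Hence $J(\Pi)$ is the least error of any sequence in that range, and $J(\Pi)\le E(\Pi)$.

**History.** Let $U$ have rows $u_t^\top=(\theta_t-\theta_{t-1})^\top$ for $1\le t\le P$. Its tail energy is $M=1-\sigma_1(U)^2/\|U\|_F^2$. HistSVD2 is the matched response on the span of two leading right singular vectors of $U$.

## 3 Why Are Two Directions Needed?

Theorems 1 and 2 below are Theorems 1 and 2 of Anonymous (2026), each with one added conclusion. Corollary 3 and Theorem 4 collect their results 3–6. All proofs are in Appendix A.

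**Follow one arithmetic progression.** Put

$$p(s)=q-s\eta Aq.\tag{5}$$

Up to scale and an $O(\eta^2)$ error, the step leaving $\theta_{P+k}$ is $p(k)$, for either sign of $k$. The displacement $\Delta_h$ sums $h$ consecutive steps, so in the same sense it is $p((h-1)/2)$.

**Theorem 1 (Capture criterion).** *Let $\Pi=\Pi_\eta$ be orthogonal projectors that depend arbitrarily on $\eta$. The conditions $E(\Pi)=O(\eta^2)$ and $J(\Pi)=O(\eta^2)$ are each equivalent to*

$$\|(I-\Pi)q\|=O(\eta^2),\qquad\|(I-\Pi)Aq\|=O(\eta).\tag{6}$$

*In addition, uniformly over all orthogonal projectors,*

$$E(\Pi)=J(\Pi)+O\big(\eta J(\Pi)+\eta^2\big).\tag{7}$$

Equation 7 reduces the dynamical question to a geometric one. Equation 6 then says that both coefficients of the affine function $s\mapsto(I-\Pi)p(s)$ are $O(\eta^2)$ (Appendix A.2).

**Cancel the competing line.** Let $\mathcal A_1$ be the set of sequences $(x_1,\dots,x_H)$ contained in some one-dimensional linear subspace. Both the subspace and the coefficients may be chosen with full knowledge of the future.

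**Theorem 2 (Best line and minimum dimension).** *With $c_H^*=\lfloor H^2/4\rfloor/(2H)$,*

$$\inf_{x\in\mathcal A_1}D_0(\Delta,x)=\min_{\operatorname{rank}\Pi=1}J(\Pi)=c_H^*\beta_0\eta+O(\eta^2),\tag{8}$$

*whereas*

$$D_0(\Delta,\mathrm{K2})=O(\eta^2),\qquad D_0(\mathrm{LocalFull},\mathrm{K2})=O(\eta^2).\tag{9}$$

*The least dimension of a window-fixed linear space with $O(\eta^2)$ error is therefore two. In addition, the matched response on the midpoint line $\operatorname{span}\{p((H-1)/4)\}$ has error $c_H^*\beta_0\eta+O(\eta^2)$.*

The projectors onto $\Delta_1,\dots,\Delta_H$ form an arithmetic progression of matrices, up to $O(\eta^2)$. Giving its two halves opposite signs eliminates the competitor (Appendix A.3). Up to $O(\eta^2)$, the midpoint line is among those that the source exhibits with freely chosen coefficients. The added conclusion shows that Equation 2 supplies good enough coefficients, so access to the future gains nothing at leading order.

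**Extend the progression into the past.**

**Corollary 3 (Two historical directions suffice).** *The HistSVD2 projector satisfies Equation 6, and Equation 9 holds with HistSVD2 in place of K2.*

**Theorem 4 (Tail energy and K1).** *Put $C_P=(P^2-1)/12$, $C_H=(H-1)/4$ and $R=D_0(\mathrm{LocalFull},\mathrm{K1})$. Then*

$$M=C_P\beta_0^2\eta^2+O(\eta^3),\qquad R=C_H\beta\eta+O(\eta^2)=\frac{C_H}{\sqrt{C_P}}\sqrt M+O(M).\tag{10}$$

*The error of K1 is $C_H\beta_0\eta+O(\eta^2)$ and differs from $R$ by at most $E(I)$. For fixed $\tau\in(0,1)$ and small $\eta$, the smallest rank retaining a fraction $\tau$ of $\|U\|_F^2$ is one, which is inadequate by Theorem 2.*

The three constants are statistics of equally spaced numbers. The mean of $0,\frac12,\dots,\frac{H-1}2$ is $C_H$, and their mean absolute deviation is $c_H^*$. The variance of $P$ consecutive integers is $C_P$ (Appendix A.4).

## 4 What Has Become Simpler?

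**Steps that disappear.** The first column refers to the appendices of Anonymous (2026).

| Result | Original argument | Argument here |
|---|---|---|
| Best line (A.6) | Localize a minimizer; build a rescaled chart; expand uniformly on bounded sets; discard a transverse component; solve a median problem; construct a matching line | Expand the known projectors and apply one triangle inequality |
| Capture (A.3–A.5) | Expand the true, linearized and projected recurrences; compare their terms through a leakage identity | Expand the true recurrence and subtract Equation 2 |
| Historical plane (A.8) | Prove capture at $\theta_0$, then transport both rates to the anchor | Take $k<0$ in the anchor expansion |
| Tail energy (A.2) | Use smoothness of singular projectors and the normal space of the rank-one matrix manifold | Compute a variance |

The main savings are in the first and last rows. In particular, no remainder in our lower bound involves the competing line, so there is no uniformity over lines to verify.

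**Steps that remain.** Both proofs start from Taylor's formula. The use of two horizons to force Equation 6 is the source's argument, as is the use of Eckart–Young for Corollary 3. Our proofs of Theorems 1 and 2 invoke no cited result.

## 5 Related Work

**Local training response.** The theorems are due to Anonymous (2026), whose proof is the only earlier one we know. The closest antecedent of our lower bound is their Appendix C.2. For $H=24$, it brackets the measured optimum between the error of a median-time line and a sum of projective distances over the pairs $(h,H+1-h)$. They evaluate this bracket numerically and do not use it to prove their theorem. Our signs encode the same pairs. The matrix expansion shows that the resulting bound is tight to first order for every $H$, and the Euclidean norm also gives the energy law. Krylov spaces such as the K2 plane are standard (Saad, 2003), and Piontkovskaia & Nikolenko (2026) use them to describe training displacements for quadratic losses.

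**Means and medians of lines.** Conway et al. (1996) show that projection matrices embed the Grassmannian with its chordal distance isometrically in Euclidean space. Equation 13 is the rank-one case. Minimizing summed squared chordal distances gives the extrinsic or flag mean (Bhattacharya & Patrangenaru, 2005; Draper et al., 2014). Minimizing summed distances gives the flag median (Mankovich et al., 2022), whose exact location is delicate even for three lines (Tsakiris & Xu, 2021). Equation 8 is a flag-median problem with nearly collinear data, to which the textbook sign argument for a scalar median applies.

**Galerkin error and projection error.** Bounding a reduced model's error by the best approximation error goes back to Céa (1964). Rathinam & Petzold (2003) analyze reduced ODE models by separating the error inside the subspace from the error orthogonal to it. Equation 7 is a discrete, short-window instance of that approach.

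## 6 Conclusion

The sharp local response theorem follows from one Taylor expansion, one subtraction of recurrences and one signed sum of projectors. The same expansion accounts for the historical results. The scope remains that of the original theorem: exact gradient descent on a fixed loss over fixed windows. We do not treat the source's separate varying-driver proposition or its experiments.

## Reproducibility Statement

Appendix A proves every numbered result. No claim relies on numerical computation.

## AI Use Statement

An AI system developed the proofs and wrote this paper. The proofs have not been checked in a proof assistant.

## A PROOFS

Appendices A.1–A.3 prove the main result, and Appendix A.4 proves the historical results. Throughout, $\eta$ is sufficiently small. Implied constants depend only on $L,\theta_0,P,H$, except in conditions imposed on a given family $\Pi_\eta$.

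### A.1 One expansion for past and future

The gradient is bounded near $\theta_0$, so $\theta_0,\dots,\theta_{P+H}$ stay within $O(\eta)$ of $\theta_0$. Since the gradient and Hessian are Lipschitz there and $g_0\neq0$,

$$G=G_0+O(\eta),\qquad A=O(1),\qquad\beta=\beta_0+O(\eta).$$

Every step equals $\eta Gq+O(\eta^2)$. Hence $\Delta_k=\theta_{P+k}-a=k\eta Gq+O(\eta^2)$ for $-P\le k\le H$. Taylor's formula for $\nabla L$ at $a$ gives, for $-P\le k<H$,

$$\Delta_{k+1}-\Delta_k=-\eta(g+A\Delta_k)+O(\eta^3)=\eta G\,p(k)+O(\eta^3).\tag{11}$$

Summing over $0\le k<h$ yields, for $1\le h\le H$,

$$\Delta_h=h\eta G\,\big(p(s_h)+O(\eta^2)\big),\qquad s_h=\frac{h-1}2.\tag{12}$$

In particular, $\|\Delta_h\|=\Theta(\eta)$.

### A.2 Proof of Theorem 1

Apply $\Pi$ to the first equality in Equation 11, subtract Equation 2, and sum:

$$\Pi\Delta_h-y_h=-\eta\,\Pi A\sum_{k=1}^{h-1}(\Delta_k-y_k)+O(\eta^3).$$

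All denominators in $D_0$ are $\Theta(\eta)$ and $\|\Pi\|\le1$. Therefore

$$0\le E(\Pi)-J(\Pi)\le D_0(\Pi\Delta,y)\le C\big(\eta E(\Pi)+\eta^2\big),$$

with $C$ independent of $\Pi$. Rearranging for $C\eta\le\frac12$ gives Equation 7. Thus $E(\Pi)=O(\eta^2)$ if and only if $J(\Pi)=O(\eta^2)$.

By Equation 12, $J(\Pi)=O(\eta^2)$ means that

$$(I-\Pi)p(s)=(I-\Pi)q-s\,\eta(I-\Pi)Aq$$

is $O(\eta^2)$ at $s_1,\dots,s_H$. An affine function is $O(\eta^2)$ on a fixed finite set of at least two points exactly when both of its coefficients are $O(\eta^2)$. This is Equation 6. ∎

### A.3 Proof of Theorem 2

The first equality in Equation 8 is the nearest-point property from Section 2. The minimum exists because the rank-one orthogonal projectors form a compact set.

**Lines as matrices.** Write $[x]=xx^\top/\|x\|^2$ for $x\ne0$, and use the Euclidean matrix norm $\|X\|_c=\|X\|_F/\sqrt2$. For any rank-one orthogonal projector $\Pi$, expanding the square gives

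$$\big\|[x]-\Pi\big\|_c^2=1-\frac{\|\Pi x\|^2}{\|x\|^2}=\frac{\|(I-\Pi)x\|^2}{\|x\|^2}.\tag{13}$$

Fix $s$, and let $x$ be a nonzero multiple of $p(s)+O(\eta^2)$. Dividing $x$ by its $q$-coordinate gives $q-s\eta r+O(\eta^2)$. This vector has squared norm $1+O(\eta^2)$ because $r\perp q$. Hence

$$[x]=qq^\top-s\eta B+O(\eta^2),\qquad B=qr^\top+rq^\top,\qquad\|B\|_c=\beta.\tag{14}$$

**The signed sum.** Let $\bar s=(H-1)/4$ and $\Pi_*=[p(\bar s)]$. By Equations 12 and 14,

$$[\Delta_h]-\Pi_*=-(s_h-\bar s)\eta B+O(\eta^2).\tag{15}$$

The $s_h$ are symmetric about $\bar s$, so the signs $\epsilon_h=\operatorname{sign}(s_h-\bar s)\in\{-1,0,1\}$ sum to zero. For every rank-one $\Pi$, Equation 13 and the triangle inequality give

$$\begin{aligned}
H\,J(\Pi)=\sum_h\big\|[\Delta_h]-\Pi\big\|_c
&\ge\Big\|\sum_h\epsilon_h\big([\Delta_h]-\Pi\big)\Big\|_c
=\Big\|\sum_h\epsilon_h\big([\Delta_h]-\Pi_*\big)\Big\|_c\\
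&=\eta\beta\sum_h|s_h-\bar s|+O(\eta^2)
=H\,J(\Pi_*)+O(\eta^2).
\end{aligned}$$

The last two equalities both use Equation 15, and neither involves $\Pi$. Finally,

$$\sum_h|s_h-\bar s|=\frac12\sum_{j=1}^{\lfloor H/2\rfloor}(H+1-2j)=\frac12\Big\lfloor\frac{H^2}4\Big\rfloor=Hc_H^*.$$

Since $\beta=\beta_0+O(\eta)$, this proves Equation 8. Equation 7 then gives $E(\Pi_*)=c_H^*\beta_0\eta+O(\eta^2)$.

**Minimum dimension.** For both K2 and LocalFull, the left sides of Equation 6 vanish. Theorem 1 and the triangle inequality give Equation 9. The K2 space is a plane because $\beta>0$. The zero space has error one, and Equation 8 excludes every line because $\beta_0>0$. ∎

### A.4 Proofs of Corollary 3 and Theorem 4

We use the theorem of Eckart & Young (1936) in the following form. Among orthogonal projectors of rank $n$, the sum $\sum_t\|(I-\Pi)u_t\|^2$ is minimized by projecting onto any $n$ leading right singular vectors of $U$. Its minimum is $\sum_{j>n}\sigma_j(U)^2$.

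Equation 11 with $k=t-1-P$ reads

$$u_t=\eta G\,\big(p(t-1-P)+O(\eta^2)\big).\tag{16}$$

**Historical plane.** The K2 plane contains every $p(s)$, so it makes the sum $O(\eta^6)$. The HistSVD2 projector $\Pi$ does at least as well. Hence $(I-\Pi)p(s)=O(\eta^2)$ at $s=-1$ and $s=-2$, which gives Equation 6 as in Appendix A.2. Theorem 1 and the triangle inequality finish the proof of Corollary 3. ∎

**Tail energy.** Equation 16 gives $\|u_t\|^2/\|U\|_F^2=(1+O(\eta))/P$. Let $W=P^{-1}\sum_t[u_t]$. By Eckart–Young, Equation 13 and the decomposition of a mean square about the mean,

$$\begin{aligned}
M&=(1+O(\eta))\min_{\operatorname{rank}\Pi=1}\frac1P\sum_t\big\|[u_t]-\Pi\big\|_c^2\\
&=(1+O(\eta))\Big(\frac1P\sum_t\big\|[u_t]-W\big\|_c^2+\min_{\operatorname{rank}\Pi=1}\|W-\Pi\|_c^2\Big).
\end{aligned}$$

Equations 14 and 16 give

$$[u_t]-W=-\Big(t-\frac{P+1}2\Big)\eta B+O(\eta^2),\qquad W=\Big[p\Big(-\frac{P+1}2\Big)\Big]+O(\eta^2).$$

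The variance term is therefore $C_P\beta^2\eta^2+O(\eta^3)$, and the remaining minimum is $O(\eta^4)$. This proves the formula for $M$. In particular, $1-M\ge\tau$ for small $\eta$, so rank one meets any fixed threshold.

**K1.** Equations 12–14 give $J([q])=H^{-1}\sum_hs_h\beta\eta+O(\eta^2)=C_H\beta\eta+O(\eta^2)$. By Equation 7, the K1 error $E([q])$ has the same expansion. So does $R$, because the triangle inequality gives $|E([q])-R|\le E(I)=O(\eta^2)$. The remaining claims follow from $\beta=\beta_0+O(\eta)$, $\sqrt M=\sqrt{C_P}\,\beta_0\eta+O(\eta^2)$ and $M=\Theta(\eta^2)$. ∎
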